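# THE STRONG CHIP AND APPROXIMATION OF CONVEX SETS BY COUNTABLE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which closed convex sets are limits, uniformly on bounded sets, of solution sets of countable linear inequality systems that have the strong conical hull intersection property (CHIP) at every solution. The question is answered in real reflexive spaces with an unconditional basis. A closed convex set $K\ni0$ is such a limit if and only if it contains one such solution set. This happens if and only if the part of its polar in the dual unit ball lies in the closed convex hull of a countable weakly compact set. In a separable Hilbert space, the criterion says that the image of each ball under $x\mapsto x-P_K(x)$ has countable weakly compact $\varepsilon$-nets. We also show that, in any real Banach space, a countable linear system with the strong CHIP at every solution satisfies Slater's condition up to finitely many independent equalities.

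**Key words.** linear inequality system, strong CHIP, best approximation, polyhedral approximation, countable weakly compact set

**AMS subject classifications.** Primary, 41A65; Secondary, 46B20, 52A27, 90C34

## 1. Introduction

The strong CHIP, introduced by Deutsch, Li, and Ward [8], is the condition under which constrained best approximations can be written in terms of multipliers. Li and Ng [17] extended this theory to infinite families of constraints. We consider systems

$$\langle f_i,x\rangle\le b_i,\quad i\in I, \tag{LIS}$$

on a real Banach space $X$, where $f_i\in X^*$, $I$ is countable, and the solution set $S$ is nonempty. The half-spaces in (LIS) have the strong CHIP at $x\in S$ when

$$N_S(x)=\operatorname{cone}\{f_i:\ \langle f_i,x\rangle=b_i\}. \tag{1.1}$$

Only finite sums are allowed on the right. In a Hilbert space, (1.1) holds throughout $S$ exactly when every projection onto $S$ is given by finitely many multipliers [17, Corollary 4.1].

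Finite systems always satisfy (1.1). Li and Ng give an infinite system that does not, and one that does, namely $x_i\le1$ $(i\in\mathbb N)$ in $\ell_2$ [17, Remark 4.4 and Example 4.2]. The second example suggests a question. In $\mathbb R^n$, any closed convex set can be replaced on a bounded region, with a small error, by a polyhedron. In infinite dimensions, *which convex sets can be replaced in this way by a countable linear system with the strong CHIP?*

Studies of constraint qualifications such as [10, 17, 18, 20] start from a given system. The results closest to our question come from convex geometry. Klee [16] and Banakh and Hetman [2] characterized the Hausdorff limits of finite intersections of half-spaces. Deville, Fonf, and Hájek [9] approximated bounded convex bodies by infinite polytopes in separable polyhedral spaces; see [6, 12] for later work on these spaces. Infinite-dimensional polyhedral spaces contain $c_0$ [11], so that theorem does not apply in Hilbert space, and it does not account for the unbounded example above. We know of no earlier characterization for countable systems there.

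Section 3 shows that the strong CHIP at every solution forces a Slater condition. It also shows that, in a reflexive space, every closed convex set containing the solution set of such a system can be approximated. Section 4 contains the main result, Theorem 4.1. In reflexive spaces with an unconditional basis, which include separable Hilbert spaces and $L_p[0,1]$ for $1<p<\infty$, it proves the converse and gives criteria that refer only to the set. Section 5 restates the result for metric projections in Hilbert space. It also shows that there are approximable sets which are not limits of polyhedra, and that two natural simplifications of the criterion are false.

We write $B$ and $B^*$ for the closed unit balls of $X$ and $X^*$. The distance function, metric projection, normal cone, and support function of a set $Z$ are $d_Z$, $P_Z$, $N_Z$, and $\sigma_Z$. A set $A$ is an *$\varepsilon$-net* for $Z$ if each point of $Z$ is within $\varepsilon$ of a point of $A$; we do not require $A\subseteq Z$. A *$\sigma$-compact* set is a countable union of norm compact sets.

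## 2. Preliminaries

DEFINITION 2.1. *A set is* qualified *if it is the nonempty solution set of a system* (LIS) *satisfying* (1.1) *at every solution. A nonempty closed convex set $K$ is* approximable *if there are qualified sets $S_n$ with $d_{S_n}\to d_K$ uniformly on bounded sets.*

This is Attouch–Wets convergence, which is unchanged by equivalent renorming [3]. Translates and positive multiples of qualified sets are qualified.

*Remark* 2.1. (a) Call (LIS) *locally finite* if every solution has a neighborhood on which all but finitely many of the inequalities hold. Then $S$ agrees near each of its points with the solution set of a finite subsystem, so (1.1) holds. Adding finitely many inequalities preserves local finiteness.

(b) A nonempty closed convex set $S$ has *$\sigma$-compact normals* if $\bigcup_{x\in S}N_S(x)$ lies in a $\sigma$-compact set. Qualified sets have this property. So does the intersection of countably many sets $T_i^{-1}(\Omega_i)$ with the strong CHIP everywhere, where $T_i$ has finite rank and $\Omega_i$ is closed and convex (cf. [17, Theorem 4.2]). So does the solution set of a linear system satisfying (1.1) everywhere, if $I$ is a compact space and $i\mapsto f_i$ is norm continuous.

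DEFINITION 2.2. *A continuous function $\psi:X\to\mathbb R$ is* locally polyhedral *if it is the supremum of countably many continuous affine functions $\ell_i$ with the following property: each $x$ has a neighborhood $U$ and a number $\gamma>0$ such that $\ell_i\le\psi(x)-\gamma$ on $U$ for all but finitely many $i$.*

Nonempty sublevel sets of such a function are given by locally finite systems. Let $\rho(x)$ be the supremum of those $r\in(0,1]$ for which $\psi$ is a maximum of finitely many $\ell_i$ on $x+rB$. The function $\rho$ is positive and $1$-Lipschitz, and $\psi$ is weakly continuous on $x+\frac12\rho(x)B$.

The next lemma adapts to convex functions a perturbation argument used for norms by Fonf and Hájek; see [9, 11, 14].

LEMMA 2.1. *Let $\varphi:X\to\mathbb R$ be continuous and convex, and suppose that*

$$\text{some $\sigma$-compact subset of $X^*$ meets $\partial\varphi(x)$ for every } x\in X. \tag{2.1}$$

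*Then for each $\varepsilon>0$ there is a locally polyhedral $\psi$ with $\varphi<\psi\le\varphi+\varepsilon$.*

*Proof.* Write the set in (2.1) as an increasing union of compact sets $L_n$. The set

$$M_n=\{(f,c)\in L_n\times[-n,n]:\ f+c\le\varphi\}$$

is compact, so it contains a finite $\varepsilon4^{-n}$-net $M_n'$ for the maximum norm. Let $\psi$ be the supremum of the functions $f+c+\varepsilon2^{-n}$, where $n\ge1$ and $(f,c)\in M_n'$. It is convex and at most $\varphi+\varepsilon$, hence continuous.

Fix $x$. For all large $n$, some member of $M_n$ agrees with $\varphi$ at $x$. Hence, for large $n$,

$$\psi(x)\ge\varphi(x)+\varepsilon2^{-n}-\varepsilon4^{-n}(\|x\|+1)>\varphi(x).$$

Put $3\gamma=\psi(x)-\varphi(x)$. On the open set $\{\varphi<\varphi(x)+\gamma\}$, each of our affine functions with $\varepsilon2^{-n}\le\gamma$ is at most $\psi(x)-\gamma$. Only finitely many others remain. □

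*Remark* 2.2. Condition (2.1) holds for $\varphi=\sigma_A$ if $A\subseteq X^*$ is nonempty, countable, and weakly compact. It also holds for $\varphi=d_S$ if $X$ is reflexive and $S$ has $\sigma$-compact normals. Indeed, let $f\in\partial d_S(x)$ and let $z\in S$ be nearest to $x$. Since $\|f\|\le1$, every $s\in S$ satisfies $\langle f,s-x\rangle\le-\|x-z\|\le\langle f,z-x\rangle$. Thus $f\in N_S(z)$.

The following fact belongs to the theory of compactly epi-Lipschitzian sets [4]. We include a proof.

LEMMA 2.2. *Let $K\ni0$ be closed and convex. Suppose that there are $z_1,\dots,z_n\in X$ and $c>0$ with*

$$\sigma_K(f)+\max_j|\langle f,z_j\rangle|\ge c\|f\|\quad\text{for all } f\in X^*. \tag{2.2}$$

*Then $V=\operatorname{span}K$ is closed and of finite codimension, and $K$ has an interior point relative to $V$.*

*Proof.* Let $Q=\operatorname{conv}\{\pm z_j\}$. By separation, $cB\subseteq K+Q$. Write $\operatorname{span}Q=M_1\oplus M_2$ with $M_1=V\cap\operatorname{span}Q$. Then $X=V\oplus M_2$ algebraically. The projection onto $M_2$ maps $cB$ into the image of $Q$. It is therefore bounded, and $V$ is closed.

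The complementary projection gives $cB\cap V\subseteq K+Q_1$ with $Q_1\subseteq M_1$ bounded. Some polytope in $K$ containing $0$ spans a space containing $M_1$. Hence $z+tQ_1\subseteq K$ for some $z\in V$ and $t>0$. It follows that $z+t(cB\cap V)\subseteq(1+t)K$. □

Pełczyński and Semadeni [19] proved that, for $A$ countable and compact, every infinite-dimensional closed subspace of $C(A)$ contains $c_0$. We use this in the following form.

PROPOSITION 2.1. *Let $X$ be reflexive, $A\subseteq X^*$ nonempty, countable, and weakly compact, and $E\subseteq X$ an infinite-dimensional subspace. Then $\max_{a\in A}|\langle a,x\rangle|$ has infimum $0$ on the unit sphere of $E$.*

## 3. Countable systems in Banach spaces

Slater's condition is normally assumed in order to obtain a constraint qualification, as in [17, Theorem 2.1]. For countable linear systems there is an implication in the other direction. For earlier results on the size of the set of support functionals, see [7].

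THEOREM 3.1. *Let $X$ be a Banach space and let $S\subseteq X$ have $\sigma$-compact normals. Then the affine hull of $S$ is closed and of finite codimension, and $S$ has an interior point relative to it.*

*Proof.* The set $\Gamma=\{(x,f):x\in S,\ f\in N_S(x)\}$ is norm closed in $X\times X^*$. By Baire's theorem there are $(x_0,f_0)\in\Gamma$, $r>0$, and a compact set $L$ such that

$$(x,f)\in\Gamma,\quad\|x-x_0\|\le r,\quad\|f-f_0\|\le2r\quad\Longrightarrow\quad f\in L.$$

Translate so that $x_0=0$. Then $\sigma_S\ge0$ and $\sigma_S(f_0)=0$. Choose a finite $r/8$-net $\{h_j\}$ for $L-f_0$ and vectors $z_j\in B$ with $\langle h_j,z_j\rangle\ge\|h_j\|-r/4$.

Suppose that $\|g\|=r$ and $\sigma_S(g)\le r^2/8$. Then $\sigma_S(f_0+g)\le r^2/8$. The Brøndsted–Rockafellar theorem [5] yields $(x,f)\in\Gamma$ with $\|x\|\le r$ and $\|f-f_0-g\|\le r/8$. Thus $f\in L$, and $\|g-h_j\|\le r/4$ for some $j$. Consequently $\|h_j\|\ge3r/4$ and $\langle g,z_j\rangle\ge r/4$.

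We have shown that $\sigma_S(g)+\max_j|\langle g,z_j\rangle|\ge\min\{r^2/8,r/4\}$ whenever $\|g\|=r$. By homogeneity, Lemma 2.2 applies. □

Taking a relative interior point gives the following.

COROLLARY 3.1. *Suppose that* (LIS) *has the strong CHIP at every solution. Then the $f_i$ whose inequalities are equalities throughout $S$ span a finite-dimensional space, and some solution satisfies all the other inequalities strictly.*

In a reflexive space, one qualified subset is enough for approximation. The analogous passage from one polytope to all bounded convex bodies in polyhedral spaces is the theorem of [9].

THEOREM 3.2. *Let $X$ be reflexive, and let the closed convex set $K$ contain a set $S_0$ with $\sigma$-compact normals. Then for all $R,\varepsilon>0$ there is a locally finite system* (LIS) *whose solution set satisfies*

$$K\cap RB\subseteq\operatorname{int}S,\qquad S\subseteq K+\varepsilon B. \tag{3.1}$$

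*In particular, $K$ is approximable.*

*Proof.* Enlarge $R$ so that $S_0$ meets $RB$, and choose $\theta\in(0,1)$ with $4R\theta<\varepsilon$. The set

$$D=(1-\theta)(K\cap RB)+\theta S_0$$

is convex and contained in $K$. It is closed because the first summand is weakly compact. A functional that attains its supremum on $D$ also attains it on $S_0$, so $D$ has $\sigma$-compact normals. Moreover, $d_D\le2R\theta<\varepsilon/2$ on $K\cap RB$.

By Lemma 2.1 and Remark 2.2 there is a locally polyhedral $\psi$ with $d_D<\psi\le d_D+\varepsilon/2$. Then $S=\{\psi\le\varepsilon\}$ satisfies (3.1). Finally, $d_K-\varepsilon\le d_S\le d_{K\cap RB}$, and the last function equals $d_K$ on any given bounded set when $R$ is large. □

*Remark* 3.1. A closed convex set $C$ that meets $K\cap RB$ also meets $\operatorname{int}S$. Hence $N_{C\cap S}=N_C+N_S$, and the family consisting of $C$ and the half-spaces has the strong CHIP at every point of $C\cap S$.

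## 4. Approximation in spaces with an unconditional basis

In this section $X$ is reflexive and has an unconditional basis $(e_i)$. After renorming, we may assume that the basis is normalized and that decreasing the moduli of the coordinates of a vector does not increase its norm. The coordinate functionals form a basis of $X^*$ with the same properties. In either space, $x_F$ denotes the vector obtained from $x$ by setting the coordinates outside $F\subseteq\mathbb N$ equal to zero.

A *compact family* is a nonempty family $\mathcal F$ of finite subsets of $\mathbb N$, closed under taking subsets, such that no infinite set has all its finite subsets in $\mathcal F$. Put

$$\|x\|_{\mathcal F}=\sup_{F\in\mathcal F}\|x_F\|.$$

LEMMA 4.1. *Let $\mathcal F$ be a compact family and $0<\eta<1$. The set $\{f\in B^*:\operatorname{supp}f\in\mathcal F\}$ has a symmetric, countable, weakly compact $\eta$-net $A$ such that*

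$$(1-\eta)\|x\|_{\mathcal F}\le\sigma_A(x)\le\|x\|_{\mathcal F}\quad\text{for all }x\in X.$$

*Proof.* Let $A$ consist of those $a\in B^*$ with support in $\mathcal F$ whose $i$th coordinate lies in $\eta2^{-i}\mathbb Z$ for every $i$. This set is countable. If $a$ lies in its weak closure, then every finite subset of $\operatorname{supp}a$ belongs to $\mathcal F$, and so $a\in A$. Thus $A$ is weakly compact.

If $f\in B^*$ is supported in $F\in\mathcal F$, rounding its coordinates toward zero gives $a\in A$ supported in $F$ with $\|f-a\|\le\eta$. Choosing $f$ to norm $x_F$ proves the first inequality. The second is clear. □

The next lemma is the main step. Small moves in directions that the locally relevant functionals hardly see are familiar from proofs that polyhedral spaces contain $c_0$ (cf. [11]). Here the moves are cut from an arbitrary given vector, and the point is that the unused coordinates form a compact family.

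LEMMA 4.2. *Let $\varphi$ be continuous and convex and satisfy* (2.1). *For all $R,\varepsilon>0$ there is a compact family $\mathcal F$ such that every $x\in RB$ satisfies*

$$\varphi(x-x_F)\le\varphi(0)+\varepsilon\quad\text{for some }F\in\mathcal F.$$

*Proof.* Take a locally polyhedral $\psi$ with $\varphi<\psi\le\varphi+\varepsilon/2$. Let $\rho$ be as in section 2, and put $\delta=\rho/3$. The proof has three steps.

*Step* 1. For each $m\ge1$ there is $N(m)\ge m$ such that

$$\psi(y+u)\le\psi(y)+\varepsilon2^{-m-1} \tag{4.1}$$

whenever $y\in RB$, $\operatorname{supp}y\subseteq[1,m)$, $\operatorname{supp}u\subseteq(N(m),\infty)$, and $\|u\|\le\delta(y)$.

Otherwise there are pairs $(y_j,u_j)$ violating (4.1) with $\min\operatorname{supp}u_j\to\infty$. The $u_j$ are bounded, so they tend weakly to $0$. The $y_j$ lie in a finite-dimensional ball, so we may assume that $y_j\to y$. For large $j$, both $y_j$ and $y_j+u_j$ lie in $y+\frac12\rho(y)B$, where $\psi$ is weakly continuous. Both values of $\psi$ then tend to $\psi(y)$, a contradiction.

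*Step* 2. Consider finite or infinite sequences $s=(m_1,m_2,\dots)$ with $m_1=1$ and $m_{k+1}>N(m_k)$. For $x\in RB$ put

$$F(s)=\bigcup_k[m_k,N(m_k)],\qquad y_k=x_{[1,m_k)\setminus F(s)}.$$

Call $s$ *admissible for $x$* if

$$\|x_{(N(m_k),\,m_{k+1}]}\|\ge\delta(y_k)\quad\text{whenever $m_{k+1}$ is defined}. \tag{4.2}$$

No infinite sequence is admissible for any $x$. Indeed, the left side of (4.2) would tend to $0$, whereas $y_k\to x-x_{F(s)}$ and so $\delta(y_k)\to\delta(x-x_{F(s)})>0$.

For finite $s$, condition (4.2) is a closed condition on finitely many coordinates. It therefore defines a weakly compact subset of $RB$, which shrinks when $s$ is extended. By compactness,

$$\text{no infinite sequence has each of its finite initial segments admissible for some point of }RB. \tag{4.3}$$

Let $\mathcal F$ consist of all subsets of the sets $F(s)$, where $s$ is finite and admissible for some point of $RB$. We show that $\mathcal F$ is a compact family. Suppose that all finite subsets of $M$ lie in $\mathcal F$, and choose admissible $s_n$ with $M\cap[1,n]\subseteq F(s_n)$. Along a subsequence, the $s_n$, regarded as subsets of $\mathbb N$, converge pointwise to some $s$. Every finite initial segment of $s$ is an initial segment of some $s_n$, so $s$ is finite by (4.3). Whether $i\in F(s_n)$ depends only on $s_n\cap[1,i]$. Hence $M\subseteq F(s)$, and $M$ is finite.

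*Step* 3. Given $x\in RB$, start with $m_1=1$, and let $m_{k+1}$ be the least integer greater than $N(m_k)$ satisfying the inequality in (4.2), as long as one exists. By Step 2 this stops, with $s=(m_1,\dots,m_n)$, say. Put

$$u_k=x_{(N(m_k),\,m_{k+1})}\quad(k<n),\qquad u_n=x_{(N(m_n),\,\infty)}.$$

The construction gives $\|u_k\|\le\delta(y_k)$ for all $k\le n$. Also $y_1=0$, $y_{k+1}=y_k+u_k$ for $k<n$, and $y_n+u_n=x-x_{F(s)}$. Summing (4.1), we obtain

$$\varphi(x-x_{F(s)})\le\psi(0)+\sum_{k}\varepsilon2^{-m_k-1}\le\varphi(0)+\varepsilon.\qquad\square$$

Applying Lemma 4.2 to the function $\sigma_A$ of Lemma 4.1 gives the following.

LEMMA 4.3. *For each compact family $\mathcal F$ and each $\eta>0$ there is a compact family $\mathcal G$ such that every $x\in B$ satisfies $\|x-x_G\|_{\mathcal F}\le\eta$ for some $G\in\mathcal G$. The same holds in $X^*$.*

We can now prove the main theorem. Assuming $0\in K$ involves only a translation.

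THEOREM 4.1. *Let $X$ be a real reflexive space with an unconditional basis, let $K\ni0$ be closed and convex, and put*

$$W=\{f\in B^*:\ \sigma_K(f)\le1\}.$$

*The following statements are equivalent:*

(i) *$K$ is approximable;*

(ii) *$K$ contains a qualified set;*

(iii) *$W\subseteq\overline{\operatorname{conv}}\,A$ for some countable weakly compact set $A\subseteq X^*$;*

(iv) *for each $\varepsilon>0$, $W$ has a countable weakly compact $\varepsilon$-net;*

(v) *for all $R,\varepsilon>0$ there is a compact family $\mathcal F$ such that every $x\in RB$ satisfies $d_K(x-x_F)\le\varepsilon$ for some $F\in\mathcal F$.*

*When they hold, $\operatorname{span}K$ is closed and of finite codimension, and $K$ has an interior point relative to it.*

*Proof.* Renorming replaces $W$ by a set lying between two positive multiples of $W$. None of the statements is affected, so we keep the normalization made above.

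(i)⟹(v). Take a qualified $S$ with $|d_S-d_K|\le\varepsilon/3$ on $RB$. Apply Lemma 4.2 to $d_S$ with error $\varepsilon/3$. For $x\in RB$ and the resulting $F$, we have $x-x_F\in RB$ and

$$d_K(x-x_F)\le d_S(0)+2\varepsilon/3\le\varepsilon.$$

(v)⟹(iv). We prove that for each $\varepsilon>0$ there is a compact family $\mathcal H$ such that

$$\text{every }f\in W\text{ satisfies }\|f-f_H\|\le\varepsilon\text{ for some }H\in\mathcal H. \tag{4.4}$$

Statement (iv) then follows from Lemma 4.1.

Put $\eta=\varepsilon/3$, and take $\mathcal F$ from (v) for the radius $R=2/\eta$ and the error $1$. Every $f\in W$ satisfies $f\le1+d_K$. Given $x\in B$, apply (v) to $Rx$. This gives $F\in\mathcal F$ with $\langle f,x-x_F\rangle\le\eta$. Therefore

$$\langle f,x\rangle\le\|x\|_{\mathcal F}+\eta\quad\text{for all }f\in W,\ x\in B. \tag{4.5}$$

Use Lemma 4.3 twice with the error $\eta$: in $X$ to pass from $\mathcal F$ to $\mathcal G$, and in $X^*$ to pass from $\mathcal G$ to $\mathcal H$. Given $f\in W$, choose $H\in\mathcal H$ so that $h=f-f_H$ has $\|h\|_{\mathcal G}\le\eta$. Given $x\in B$, choose $G\in\mathcal G$ so that $z=x-x_G$ has $\|z\|_{\mathcal F}\le\eta$. By (4.5),

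$$\langle h,x\rangle=\langle h_G,x\rangle+\langle f,z-z_H\rangle\le\eta+\|z-z_H\|_{\mathcal F}+\eta\le3\eta.$$

Thus $\|h\|\le\varepsilon$, which is (4.4).

(iv)⟹(iii). We use Grothendieck's telescoping argument. Let $A_0=\{0\}$, and for $m\ge1$ let $A_m$ be a countable weakly compact $4^{-m}$-net for $W$. Put

$$D_m=(A_m-A_{m-1})\cap5\cdot4^{-m}B^*,\qquad A=\{0\}\cup\bigcup_{m\ge1}2^mD_m.$$

The sets $2^mD_m$ are countable and weakly compact, and they shrink to $0$ in norm. Hence $A$ is countable and weakly compact. Given $f\in W$, choose $a_m\in A_m$ with $\|f-a_m\|\le4^{-m}$. Then $f=\sum_{m\ge1}2^{-m}\,2^m(a_m-a_{m-1})\in\overline{\operatorname{conv}}\,A$.

(iii)⟹(i). Take a locally polyhedral $\psi$ with $\sigma_A<\psi\le\sigma_A+1$, and let $S_0=\{\psi\le1\}$. This set contains $0$ and is given by a locally finite system. On $S_0$ we have $\sigma_W\le1$. Since $W$ is the polar of $K\cup B$ and $K+B$ is closed, the bipolar theorem gives

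$$S_0\subseteq\overline{\operatorname{conv}}(K\cup B)\subseteq K+B. \tag{4.6}$$

For $0<\varepsilon\le1$, the closed convex set $K+\varepsilon B$ contains $\varepsilon S_0$, so it is approximable by Theorem 3.2. Its distance function is within $\varepsilon$ of $d_K$. Hence $K$ is approximable.

Thus (i), (iii), (iv), and (v) are equivalent, and (ii)⟹(i) is Theorem 3.2. It remains to deduce (ii) and the last assertion from (4.4) and (4.6).

Suppose that (2.2) fails for every choice of $z_j$ and $c$. Then there are unit vectors $f_n\in X^*$ tending to $0$ coordinatewise with $\sigma_K(f_n)\to0$. After passing to a subsequence, there are disjointly supported unit vectors $g_n$ with

$$\sigma_K(f_n)\le2^{-n},\qquad\|f_n-g_n\|\le2^{-n}/8.$$

Take $\mathcal H$ from (4.4) with $\varepsilon=1/8$. Lemma 4.1 and Proposition 2.1, applied in $X^*$, give a finite sum $g=\sum c_ng_n$ with $\|g\|=1$ and $\|g\|_{\mathcal H}\le1/8$. Changing the signs of the $c_n$ affects neither quantity, so we may assume that $0\le c_n\le1$.

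Put $f=\sum c_nf_n$. Then $\|f-g\|\le1/8$ and $\sigma_K(f)\le1$, so $f/2\in W$. By (4.4), $\|f-f_H\|\le1/4$ for some $H\in\mathcal H$. On the other hand, $\|f-f_H\|\ge\|g-g_H\|-1/8\ge3/4$. This contradiction proves (2.2).

By Lemma 2.2, $V=\operatorname{span}K$ is closed and of finite codimension, and $z+r(B\cap V)\subseteq K$ for some $z$ and some $r>0$. The set $S_0\cap V$ is given by a locally finite system, and it lies in $K+(B\cap V)$ by (4.6). Hence

$$\frac{1}{1+r}\bigl(z+r(S_0\cap V)\bigr)$$

is a qualified subset of $K$. □

*Remark* 4.1. The arguments starting from (i) or (ii) use only that qualified sets have $\sigma$-compact normals, and the systems constructed are locally finite. The theorem therefore holds with either property in place of "qualified". In particular, allowing the more general constraints of Remark 2.1(b) produces no new limits.

COROLLARY 4.1. *Let $X$ be as in Theorem* 4.1 *and let $Z$ be a separable isomorphically polyhedral Banach space. Every bounded operator $T:X\to Z$ factors through a closed subspace of $C(A)$ for some countable compact space $A$.*

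*Proof.* By [11], $Z$ can be renormed so that every vector attains its norm on a fixed countable subset of the dual ball. Assume that $\|T\|\le1$. The function $x\mapsto\|Tx\|$ satisfies (2.1), so $K=T^{-1}(B_Z)$ contains a qualified set by Lemma 2.1. Since $T^*(B_{Z^*})\subseteq W$, statement (iii) gives $\|Tx\|\le\max_{a\in A}|\langle a,x\rangle|$. This is the required factorization. □

*Remark* 4.2. Reflexivity cannot be omitted. Gasparis [13] constructed an isomorphically polyhedral space with an unconditional basis that embeds in no $C(A)$ with $A$ countable and compact. Its unit ball satisfies (ii) and fails (iii), even with the weak\* topology in place of the weak topology. We do not know whether the unconditional basis can be omitted from the equivalence of (i)–(iv).

## 5. Best approximation in Hilbert spaces

Let $X=X^*$ now be a real separable infinite-dimensional Hilbert space.

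THEOREM 5.1. *For a nonempty closed convex set $K\subseteq X$, the following statements are equivalent:*

(i) *$K$ is approximable;*

(ii) *for all $R,\varepsilon>0$ there is a system* (LIS) *such that $\|P_S(x)-P_K(x)\|\le\varepsilon$ on $RB$ and, for every $x\in X$,*

$$P_S(x)=x-\sum_{i\in I_x}\lambda_if_i \tag{5.1}$$

*with $\lambda_i\ge0$ and a finite set $I_x$ of indices active at $P_S(x)$;*

(iii) *for all $R,\varepsilon>0$, the set $E_R=\{x-P_K(x):\|x\|\le R\}$ has a countable weakly compact $\varepsilon$-net.*

*Proof.* All three statements are invariant under translation, so assume that $0\in K$. Since $N_S(z)=\{x-z:P_S(x)=z\}$, formula (5.1) holds for all $x$ exactly when (1.1) holds throughout $S$. Hence (ii)⟹(i).

If (i) holds, Theorems 4.1 and 3.2 give a qualified $S$ with $K\cap RB\subseteq S\subseteq K+\eta B$, where $\eta>0$ is arbitrary. For $x\in RB$ we have $P_K(x)\in K\cap RB\subseteq S$. Therefore

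$$\|P_K(x)-P_S(x)\|^2\le d_K(x)^2-d_S(x)^2\le2R\eta,$$

which proves (ii).

It remains to compare (iii) with Theorem 4.1(iv). They are equivalent because, for $R\ge1$,

$$E_R\subseteq R^2W,\qquad W\subseteq R^{-1}E_R+R^{-1/2}B.$$

For the first inclusion, if $\|x\|\le R$, then $f=x-P_K(x)$ has $\|f\|\le R$ and $\sigma_K(f)=\langle f,P_K(x)\rangle\le R^2$. For the second, let $f\in W$ and $z=P_K(Rf)$. Then $\|z\|^2\le\langle Rf,z\rangle\le R$ and $f=(Rf-z)/R+z/R$. □

If $I$ were required to be finite in (ii), the sets $E_R$ would have finite nets. The first example shows that countable systems reach further.

*Example* 5.1. Let $p$ be a continuous seminorm such that, for some unconditional basis,

$$\lim_{M\to\infty}\ \sup_{\|x\|\le1}\ \inf_{|F|\le M}p(x-x_F)=0.$$

Then $K=\{p\le1\}$ satisfies Theorem 4.1(v), with $\mathcal F$ the sets of cardinality at most $M$ for a suitable $M$. This applies to $\{x\in\ell_2:\|x\|_q\le1\}$ for $2<q\le\infty$. By the wavelet estimate recorded in [1, (3.6)], it also applies to the critical Sobolev constraint

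$$K=\{u\in\dot H^1(\mathbb R^d):\ \|u\|_{L^{2d/(d-2)}}\le1\},\qquad d\ge3.$$

None of these sets is a limit of polyhedra. The distance function of a polyhedron is weakly continuous. In each case, however, there is a weakly null sequence with $p(u_n)=2$, so $d_K(u_n)$ stays away from $0$.

*Remark* 5.1. Let $K$ be approximable with $0\in\operatorname{int}K$. By Theorem 4.1(iii), its gauge is at most a multiple of $\sigma_A$. Proposition 2.1 then shows that $K\cap E$ is unbounded for every infinite-dimensional subspace $E$. For instance, $\{u\in H^1(\mathbb R^d):\|u\|_{L^2}\le1\}$ is not approximable, as one sees from functions with Fourier support in a fixed ball.

This necessary condition is not sufficient.

*Example* 5.2. Let $T$ be the tree of nonempty finite sequences $s=((c_1,n_1),\dots,(c_k,n_k))$, where the $c_j$ are positive rationals, $n_j\in\mathbb N$, and $\sum c_j^2\le1$. In $\ell_2(T)$ put

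$$f_s=\sum_{j\le k}c_je_{s|j},\qquad p(x)=\sup_{s\in T}|\langle f_s,x\rangle|,\qquad K=\{p\le1\},$$

where $s|j$ is the initial segment of length $j$. Then $B\subseteq K$ and every $f_s$ lies in $W$.

*The set $K$ is not approximable.* Otherwise take $A$ as in Theorem 4.1(iii) and a locally polyhedral $\psi$ with $\sigma_A<\psi\le\sigma_A+1/4$. Starting from the empty sequence $s_0$, with $f_{s_0}=0$, we construct successive extensions $s_k$ such that

$$\psi(f_{s_k})\le\tfrac12-2^{-k-2}.$$

Given $s_k$, we have $\|f_{s_k}\|^2\le\sigma_W(f_{s_k})\le\psi(f_{s_k})\le1/2$. Choose a rational $c_{k+1}$ between $\rho(f_{s_k})/4$ and $\rho(f_{s_k})/2$. Appending $(c_{k+1},n)$ to $s_k$ gives a node of $T$ for every $n$. The corresponding vectors tend weakly to $f_{s_k}$ as $n\to\infty$, inside a ball where $\psi$ is weakly continuous. A large $n$ therefore gives $s_{k+1}$.

Since $\sum c_k^2\le1/2$, the vectors $f_{s_k}$ converge in norm to some $y$, and $c_k\to0$. This contradicts $c_{k+1}\ge\rho(f_{s_k})/4\to\rho(y)/4>0$.

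*Every infinite-dimensional subspace $E$ meets $K$ in an unbounded set.* Enumerate $T$ so that each node follows its initial segments, and fix $N\in\mathbb N$. There are unit vectors $x_1,x_2,\dots$ with successive finite supports, each within $1/N$ of a point of $E$. Call $n<m$ *linked* if some $s$ satisfies both $|\langle f_s,x_n\rangle|\ge1/N$ and $|\langle f_s,x_m\rangle|\ge1/N$.

Fix $m$. For each $n<m$ linked to $m$, choose such an $s$, and let $t_n$ be its longest initial segment in $\operatorname{supp}x_n$. These nodes are distinct. The restriction of $x_m$ to the extensions of $t_n$ has norm at least $1/N$, so an antichain among the $t_n$ has at most $N^2$ members. The restriction of $f_{t_n}$ to $\operatorname{supp}x_n$ also has norm at least $1/N$. Applying $\|f_t\|\le1$ to the top node $t$ of a chain shows that a chain among the $t_n$ has at most $N^2$ members. Hence $m$ is linked to at most $N^4$ earlier indices.

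Greedy coloring with $N^4+1$ colors now yields $N$ pairwise unlinked indices. The sum $x$ of the corresponding vectors has $\|x\|=\sqrt N$ and $p(x)\le2$, and it is within $1$ of a point of $E$. Thus $E$ contains a vector $v$ with $\|v\|\ge\sqrt N-1$ and $p(v)\le3$. As $N$ is arbitrary, $K\cap E$ is unbounded.

Finally, the set $A$ in Theorem 4.1(iii) cannot always be a weakly convergent sequence. In fact, no countable ordinal bounds the Cantor–Bendixson rank that is needed.

*Example* 5.3. For a tree $T\subseteq\mathbb N^{<\mathbb N}$, put

$$K_T=\Bigl\{x\in\ell_2(\mathbb N^{<\mathbb N}):\ \sum_{t\preceq s}x_t^2\le1\ \text{ for all }s\in T\Bigr\},$$

where $t\preceq s$ means that $t$ is an initial segment of $s$. Then *$K_T$ is approximable if and only if $T$ has no infinite branch.*

An infinite branch gives a bounded infinite-dimensional section, so Remark 5.1 applies. Suppose that there is no such branch. The unions of at most $R^2$ chains of $T$ form a compact family, since by Ramsey's theorem an infinite set with bounded antichains contains an infinite chain. If $x\in RB$ violates a constraint, deleting the coordinates in that constraint lowers $\|x\|^2$ by more than $1$. At most $R^2$ deletions bring $x$ into $K_T$, which verifies Theorem 4.1(v).

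Now fix a countable ordinal $\alpha$. The nonempty weakly compact subsets $A$ of a ball $nB$ form a compact metrizable space, in which the condition $A^{(\alpha)}=\emptyset$ on the $\alpha$th derived set is Borel. The inclusion in Theorem 4.1(iii) says that the gauge of $K_T$ is at most $\sigma_A$ on a countable dense set. This is a Borel condition on $(T,A)$. The trees for which (iii) holds with $A^{(\alpha)}=\emptyset$ therefore form an analytic set. The set of trees without infinite branches is not analytic [15]. Hence some approximable $K_T$ admits no such $A$.

## REFERENCES

[1] H. Bahouri, A. Cohen, and G. Koch, *A general wavelet-based profile decomposition in the critical embedding of function spaces*, Confluentes Math., 3 (2011), pp. 387–411; arXiv:1103.2468.

[2] T. Banakh and I. Hetman, *A "hidden" characterization of approximatively polyhedral convex sets in Banach spaces*, Studia Math., 210 (2012), pp. 137–157.

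[3] G. Beer, *Topologies on Closed and Closed Convex Sets*, Kluwer, Dordrecht, 1993.

[4] J. Borwein, Y. Lucet, and B. Mordukhovich, *Compactly epi-Lipschitzian convex sets and functions in normed spaces*, J. Convex Anal., 7 (2000), pp. 375–393.

[5] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 605–611.

[6] C. A. De Bernardi, H. del Río, T. Russo, and J. Somaglia, *Polyhedral normed spaces: The structural theorem and locally finite tilings*, arXiv:2609.29279, 2026.

[7] C. A. De Bernardi and L. Veselý, *On support points and support functionals of convex sets*, Israel J. Math., 171 (2009), pp. 15–27.

[8] F. Deutsch, W. Li, and J. Ward, *A dual approach to constrained interpolation from a convex subset of Hilbert space*, J. Approx. Theory, 90 (1997), pp. 385–414.

[9] R. Deville, V. Fonf, and P. Hájek, *Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces*, Israel J. Math., 105 (1998), pp. 139–154.

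[10] D. H. Fang, C. Li, and K. F. Ng, *Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming*, SIAM J. Optim., 20 (2009), pp. 1311–1332.

[11] V. P. Fonf, *Polyhedral Banach spaces*, Math. Notes, 30 (1981), pp. 809–813.

[12] V. P. Fonf, R. J. Smith, and S. Troyanski, *Boundaries and polyhedral Banach spaces*, arXiv:1404.1185, 2014.

[13] I. Gasparis, *New examples of $c_0$-saturated Banach spaces*, arXiv:0809.1808, 2008.

[14] P. Hájek, *Smooth norms that depend locally on finitely many coordinates*, Proc. Amer. Math. Soc., 123 (1995), pp. 3817–3821.

[15] A. S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.

[16] V. Klee, *Some characterizations of convex polyhedra*, Acta Math., 102 (1959), pp. 79–107.

[17] C. Li and K. F. Ng, *Constraint qualification, the strong CHIP, and best approximation with convex constraints in Banach spaces*, SIAM J. Optim., 14 (2003), pp. 584–607.

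[18] W. Li, C. Nahak, and I. Singer, *Constraint qualifications for semi-infinite systems of convex inequalities*, SIAM J. Optim., 11 (2000), pp. 31–52.

[19] A. Pełczyński and Z. Semadeni, *Spaces of continuous functions* III, Studia Math., 18 (1959), pp. 211–222.

[20] R. Puente and V. N. Vera de Serio, *Locally Farkas–Minkowski linear inequality systems*, TOP, 7 (1999), pp. 103–121.
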